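\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}

\title{A Short Proof of Local Convergence\\ for Physical Learning in Linear Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A resistor network can be trained by letting each edge compare its own voltage drops in two equilibrium states. McGinnis, Li, and Mori proved that three such rules, Equilibrium Propagation (EP), Coupled Learning (CL), and Adjoint Coupled Learning (AL), converge exponentially near any solution at which a rank condition holds. We give a short, self-contained proof that treats the three rules at once. After the error is weighted by a power of the Dirichlet-to-Neumann map, superposition shows that it obeys an equation whose coefficient matrix at the solution is minus a Gram matrix. One Lyapunov function then gives convergence in continuous and in discrete time. The proof does not need the Implicit Function Theorem, the gradient structure of EP and AL, or an estimate of the cubic correction in CL.
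\end{abstract}

\section{Introduction}

In physical learning, the components of a network adjust themselves using quantities they can measure locally, while relaxation to equilibrium carries information between them. The standard examples are \emph{Equilibrium Propagation} (EP) \cite{SB}, which nudges the outputs with a current, and \emph{Coupled Learning} (CL) \cite{SHRL}, which nudges them with a voltage and has been realized with adjustable resistors \cite{DSLD}. A third rule, \emph{Adjoint Coupled Learning} (AL), was proposed by McGinnis, Li, and Mori \cite{MLM}.

Convergence theory for such rules is recent. Huijzer et al.\ \cite{HCBW} and van Waarde et al.\ \cite{WSN} use convexity to obtain global convergence of target-clamped contrastive learning when there are no hidden nodes. McGinnis, Kline, and Mori \cite{MKM} use a conservation law to study EP and CL on crossbar arrays and on circuits with one input and one output. For general linear circuits, the main theorem of \cite{MLM} says that if the Jacobian of the error has full row rank at a solution, then every nearby trajectory converges to a solution, with exponentially decaying error \cite[Theorem~12]{MLM}. The same holds at finite learning rate \cite[Theorems~13 and~14]{MLM}.

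The proof in \cite{MLM} is organized around three loss functions. It differentiates the equilibrium equations to identify EP and AL as gradient flows, computes and bounds the cubic term by which CL fails to be one, and establishes coercivity estimates for each rule. It then parametrizes the solution manifold by the Implicit Function Theorem, bounds the distance to it, and closes a bootstrap. Discrete time is handled by a descent lemma and a Polyak--\L{}ojasiewicz inequality.

In this paper, we prove all three theorems by following one vector, a weighted error $z$. For each rule, superposition shows that the conductances $k$ satisfy
\[
\dot k=B(k)\,z,\qquad\text{with}\qquad \nabla_k z=-B^\top\ \text{ at every solution.}
\]
Thus $\dot z=(\nabla_k z)Bz$, and at a solution the coefficient matrix is $-B^\top B$. The rank condition makes this matrix negative definite, and continuity does the rest. Neither the non-gradient part of CL nor a finite nudge changes the matrix at the solution, so neither has to be estimated.

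The tools are familiar ones. The response operators $R$ and $D$ below, and the formulas for the nudged states, appear in \cite{MLM}; we rederive them. Confining a trajectory by bounding its length goes back to Polyak \cite{Polyak} and \L{}ojasiewicz \cite{Loj}. We use this idea in the form given by Oymak and Soltanolkotabi \cite[Theorem~2.1]{OS}, who combine a recursion for the residual with a potential of the type ``distance plus residual.'' Their theorem concerns exact gradient descent, which excludes CL and finite nudges. The principle of linearized stability for manifolds of equilibria \cite{PSZ} allows non-gradient flows, but its proof passes through a chart of the manifold and a normal form. Our contribution is the common reduction of the three rules in Lemma~\ref{lem:main}, after which a direct argument takes a few lines. None of the results just cited is assumed.

Section~\ref{sec:setup} defines the circuit and the learning rules, and Section~\ref{sec:response} carries out the reduction. Section~\ref{sec:continuous} proves the main theorem. Section~\ref{sec:discrete} proves its discrete counterpart and recovers the constants stated in \cite{MLM}.

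\section{Mathematical Set-Up}
\label{sec:setup}

We work in the setting of \cite{MLM}. Vector norms are Euclidean and matrix norms are operator norms.

\paragraph{The Circuit.}
Consider a connected graph with $N$ nodes and $M$ edges. Its incidence matrix $\Delta\in\mathbb{R}^{M\times N}$ sends node voltages $x$ to the voltage drops $\Delta_e x$ across the edges. For conductances $k\in\mathbb{R}^M$ with $k>0$, the energy is
\[
G(x;k):=\tfrac12\langle x,L(k)x\rangle,\qquad L(k):=\Delta^\top\diag(k)\,\Delta .
\]
Matrices $P\in\mathbb{R}^{N\times I}$ and $Q\in\mathbb{R}^{N\times O}$ select the inputs and outputs. The standing assumptions are that $\ker\Delta\cap\ker P^\top=\{0\}$, so that $L$ is positive definite on $\ker P^\top$, and that inputs and outputs are disjoint, in the sense that $[P\ Q]$ has full column rank.

Fix an input $v$ and a target $w$. The \emph{free state} $x_0(k)$ minimizes $G$ subject to $P^\top x=v$. The \emph{error} and the \emph{solution set} are
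\[
r(k):=Q^\top x_0(k)-w,\qquad \mathcal S:=\{k>0\mid r(k)=0\}.
\]

\paragraph{The Three Rules.}
Each rule compares a \emph{reference state} $\bar x$ with a \emph{nudged state} $x_\eta$, where $\eta\in\mathbb{R}$. The constraint $P^\top x=v$ is imposed throughout.
\begin{itemize}
\item[EP:] $\bar x=x_0$, and $x_\eta$ minimizes $G-\eta\langle Qr,x\rangle$.
\item[CL:] $\bar x=x_0$, and $x_\eta$ minimizes $G$ subject to $Q^\top x=Q^\top x_0+\eta r$.
\item[AL:] $\bar x$ minimizes $G$ subject to $Q^\top x=w$, with multiplier $\mu_0$ determined by $L\bar x+Q\mu_0\in\range P$, and $x_\eta$ minimizes $G$ subject to $Q^\top x=w+\eta\mu_0$.
\end{itemize}

\paragraph{Learning Dynamics.}
The update direction $F_\eta(k)\in\mathbb{R}^M$ has components
\begin{equation}\label{eq:F}
(F_\eta)_e:=\frac{\partial_{k_e}G(x_\eta;k)-\partial_{k_e}G(\bar x;k)}{\eta}
=\frac{(\Delta_e x_\eta)^2-(\Delta_e\bar x)^2}{2\eta},
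\end{equation}
and $F_0:=\lim_{\eta\to0}F_\eta$ is the small-nudge limit. Training follows $\dot k=F_\eta(k)$ in continuous time, and $k^{n+1}=k^n+\tau F_\eta(k^n)$ at learning rate $\tau>0$.

\section{Superposition and Coercivity}
\label{sec:response}

For $f\in\mathbb{R}^N$, let $Rf$ be the response to the current $f$ when the inputs are grounded:
\begin{equation}\label{eq:R}
y=Rf\quad\Longleftrightarrow\quad P^\top y=0\ \text{ and }\ Ly-f\in\range P .
\end{equation}
Explicitly, $R=Z(Z^\top LZ)^{-1}Z^\top$, where the columns of $Z$ are a basis of $\ker P^\top$. So $R$ is symmetric, and it is rational in $k$, as is $x_0$. Disjointness makes $Z^\top Q$ injective, so the Dirichlet-to-Neumann map $D:=(Q^\top RQ)^{-1}$ exists and is positive definite. In particular, $D^{1/2}$ is smooth on $\{k>0\}$.

\paragraph{Changing the Output Current.}
Every state in Section~\ref{sec:setup} satisfies $P^\top x=v$ and the stationarity condition $Lx-Qj\in\range P$ for some output current $j$, with $j=0$ for the free state. By \eqref{eq:R},
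\[
x=x_0+RQj,\qquad Q^\top x=Q^\top x_0+D^{-1}j .
\]
Hence shifting the outputs by $s$ takes the current $Ds$. The EP nudge is the current $\eta r$, and the CL nudge is the current $\eta Dr$. The reference state of AL shifts the outputs by $-r$ using the current $-\mu_0$, so $\mu_0=Dr$, and the AL nudge adds the current $\eta D^2r$. In all three cases,
\[
x_\eta=\bar x+\eta\,RQD^{p}r,\qquad p=0,1,2\ \text{ for EP, CL, AL.}
\]
We divide the factor $D^p$ evenly between the error and the response, setting
\[
z:=D^{p/2}r,\qquad Y:=\Delta RQD^{p/2},\qquad \Phi:=\tfrac12\|z\|^2 .
\]
For $p=0,1,2$, the function $\Phi$ equals $\frac12\|r\|^2$, $\frac12\langle r,Dr\rangle$, and $\frac12\|\mu_0\|^2$, which are the three losses of \cite{MLM}. Since $\Delta x_\eta=\Delta\bar x+\eta Yz$, factoring the difference of squares in \eqref{eq:F} gives
\begin{equation}\label{eq:B}
F_\eta=B_\eta z,\qquad B_\eta:=\diag\!\big(\Delta\bar x+\tfrac{\eta}{2}Yz\big)\,Y .
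\end{equation}

\paragraph{Changing the Conductances.}
Fix $k^*\in\mathcal S$ and put $x^*:=x_0(k^*)$. The difference $y:=x_0(k)-x^*$ satisfies $P^\top y=0$, and since $L$ is linear in $k$,
\[
L(k)y+L(k-k^*)x^*=L(k)x_0(k)-L(k^*)x^*\in\range P .
\]
By \eqref{eq:R}, $y=-R(k)L(k-k^*)x^*=-R(k)\Delta^\top\diag(\Delta x^*)(k-k^*)$, which is the classical compensation formula of circuit theory. As $r(k)=Q^\top y$, we obtain
\begin{equation}\label{eq:z}
z(k)=-Y(k)^\top\diag(\Delta x^*)\,(k-k^*).
\end{equation}
At $k^*$ we have $z=0$ and $\bar x=x^*$. The next lemma can therefore be read off from \eqref{eq:B} and \eqref{eq:z}.

\begin{lemma}\label{lem:main}
For each of EP, CL, and AL and for every $\eta$, we have $F_\eta=B_\eta z$, with $B_\eta$ and $z$ smooth on $\{k>0\}$. If $k^*\in\mathcal S$ and $A:=\diag(\Delta x^*)Y(k^*)$, then
\[
B_\eta(k^*)=A,\qquad \nabla_k z(k^*)=-A^\top .
\]
\end{lemma}

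\paragraph{Coercivity.}
We call $k^*\in\mathcal S$ \emph{coercive} if $\nabla_k r(k^*)$ has full row rank. Since $-A^\top=D^{p/2}\nabla_k r$ at $k^*$, this holds exactly when $A$ is injective. By the definition of $A$, it is also equivalent to full column rank of the submatrix of $\Delta RQ$ formed by the \emph{active} edges, those with $\Delta_e x^*\neq0$. This is the active-incidence condition of \cite{MLM}. At a coercive point we write
\[
0<a:=\lambda_{\min}(A^\top A)\le b:=\lambda_{\max}(A^\top A).
\]

\section{Stability and Local Convergence}
\label{sec:continuous}

The case $\eta=0$ of the following statement contains \cite[Theorem~12]{MLM}.

\begin{theorem}[Local Convergence]\label{thm:continuous}
Let $k^*\in\mathcal S$ be coercive. Fix one of EP, CL, and AL, a nudge $\eta\in\mathbb{R}$, and a rate $0<\nu<a$. There are $\delta,K>0$ such that every solution of $\dot k=F_\eta(k)$ with $\|k(0)-k^*\|<\delta$ exists for all $t\ge0$, converges to a point of $\mathcal S$, and satisfies
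\[
\|z(k(t))\|\le e^{-\nu t}\|z(k(0))\|,\qquad \|r(k(t))\|\le Ke^{-\nu t}\|r(k(0))\| .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:main}, $\dot k=B_\eta z$ and $\dot z=(\nabla_k z)B_\eta z$, and $(\nabla_k z)B_\eta=-A^\top A$ at $k^*$. By continuity, there is a closed ball $\{\|k-k^*\|\le\rho\}\subset\{k>0\}$ on which $\langle z,\dot z\rangle\le-\nu\|z\|^2$. Let $\beta$ bound $\|B_\eta\|$ on this ball.

Zeros of $z$, including $k^*$, are equilibria. By uniqueness of solutions we may assume that the trajectory meets none of them, so $\|z\|$ and $\|k-k^*\|$ are differentiable along it. Inside the ball,
\begin{equation}\label{eq:two}
\frac{d}{dt}\|z\|\le-\nu\|z\|,\qquad \|\dot k\|\le\beta\|z\|,
\end{equation}
and therefore
\begin{equation}\label{eq:V}
V(k):=\|k-k^*\|+\frac{\beta}{\nu}\,\|z(k)\|
\end{equation}
is nonincreasing. Since $V(k^*)=0$, we can choose $\delta$ so that $V(k(0))<\rho$. Then $\|k(t)-k^*\|\le V(k(0))<\rho$, so the trajectory never reaches the boundary of the ball and exists for all time. By \eqref{eq:two}, $\|z\|$ decays at rate $\nu$ and $\|\dot k\|$ is integrable. Hence $k(t)$ has a limit in the ball, and $z=0$ there. The bound on $r$ follows because $D^{p/2}$ and its inverse are bounded on the ball.
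\end{proof}

\section{Convergence at Finite Learning Rate}
\label{sec:discrete}

The same matrix $A^\top A$ and the same function $V$ control the iteration. Here the radius $\delta$ is uniform in $\tau$ and $\eta$.

\begin{theorem}[Discrete Convergence]\label{thm:discrete}
Let $k^*\in\mathcal S$ be coercive. Fix one of EP, CL, and AL, a neighborhood $U$ of $k^*$, and a rate $0<\nu<a$. There is $\delta>0$ such that, whenever
\[
0<\tau\le 1/b,\qquad \|k^0-k^*\|<\delta,\qquad |\eta|\,\|z(k^0)\|\le\delta,
\]
the iterates $k^{n+1}=k^n+\tau F_\eta(k^n)$ stay in $U$, converge to a point of $\mathcal S$, and satisfy
\[
\|z(k^{n+1})\|\le(1-\nu\tau)\,\|z(k^n)\| .
\]
\end{theorem}

\begin{proof}
Let $\rho>0$ be small, and consider one step $k^+=k+\tau F_\eta(k)$ from a point with
\begin{equation}\label{eq:region}
\|k-k^*\|\le\rho,\qquad |\eta|\,\|z(k)\|\le\rho .
\end{equation}
Write $z=z(k)$. The constants implied by $\mathcal O(\cdot)$ below do not depend on $k,\rho,\tau,\eta$. By \eqref{eq:B}, $B_\eta=A+\mathcal O(\rho)$, so $\|F_\eta\|\le\beta\|z\|=\mathcal O(\rho)$ with $\beta:=2\|A\|$. The segment from $k$ to $k^+$ thus lies within $\mathcal O(\rho)$ of $k^*$, and $\nabla_k z=-A^\top+\mathcal O(\rho)$ on it. Integrating along the segment,
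\begin{equation}\label{eq:step}
z(k^+)=z-\tau A^\top F_\eta+\mathcal O(\rho\tau\|z\|)
=(\mathrm{Id}-\tau A^\top A)z+\mathcal O(\rho\tau\|z\|).
\end{equation}
Since $\tau b\le1$, we have $\|\mathrm{Id}-\tau A^\top A\|=1-a\tau$. Fix $\rho$ so small that the last remainder has norm at most $(a-\nu)\tau\|z\|$ and the closed ball of radius $\rho$ about $k^*$ lies in $U\cap\{k>0\}$. Then
\[
\|z(k^+)\|\le(1-\nu\tau)\|z\|,\qquad \|k^+-k\|\le\beta\tau\|z\|,
\]
and so $V(k^+)\le V(k)$, with $V$ defined by \eqref{eq:V}.

Choose $\delta\le\rho$ so that $V(k^0)\le\rho$. Neither $V$ nor $\|z\|$ increases in a step, so by induction every iterate satisfies \eqref{eq:region}. The errors and the step lengths are then bounded by geometric sequences, and $k^n$ converges to a point of the ball at which $z=0$.
\end{proof}

\paragraph{Comparison of Constants.}
It remains to translate Theorem~\ref{thm:discrete} into the terms of \cite[Theorems~13 and~14]{MLM}, whose rates involve a constant that we call $\kappa$. For EP and AL, $\kappa=\lambda c^2$, where $\lambda$ is the least value of $(\Delta_e x^*)^2$ over active edges and $c$ is the least singular value of the active rows of $Y(k^*)$. For CL, $\kappa$ is any positive constant such that $\|\nabla\Phi\|^2\ge2\kappa\Phi$ near $k^*$.

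\begin{corollary}\label{cor:constants}
Let $k^*\in\mathcal S$ be coercive, let $U$ be a ball about $k^*$ with closure in $\{k>0\}$, and let $L_\Phi$ be any Lipschitz constant for $\nabla\Phi$ on $U$. There are $\delta>0$ and $C>0$, with $\|Yz\|\le C\|r\|$ on $U$, such that if $\eta>0$ and
\[
0<\tau\le\frac1{L_\Phi},\qquad \|k^0-k^*\|<\delta,\qquad \Phi(k^0)\le\frac{\kappa}{8\eta^2C^4},
\]
then the iterates stay in $U$ and $\Phi(k^{n+1})\le\gamma\,\Phi(k^n)$, where $\gamma:=1-\kappa\tau/4\in(0,1)$.
\end{corollary}

For CL, the last hypothesis is stated in \cite{MLM} with $1+\eta$ in place of $\eta$, which is more restrictive.

\begin{proof}
The Hessian of $\Phi$ at $k^*$ is $AA^\top$, so $L_\Phi\ge b$. Next we check that $\kappa\le a$. For EP and AL, the definition of $A$ gives $\|A\zeta\|^2\ge\lambda c^2\|\zeta\|^2$ for all $\zeta$. For CL, take a unit vector $\zeta$ with $A^\top A\zeta=a\zeta$. At $k=k^*-sA\zeta$ we have $z=sa\zeta+\mathcal O(s^2)$ and $\nabla\Phi=-saA\zeta+\mathcal O(s^2)$, so $\|\nabla\Phi\|^2/(2\Phi)\to a$ as $s\to0$.

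Now take $\delta$ from Theorem~\ref{thm:discrete} with $\nu=a/4$. Choose $C$ so large that $\|Yz\|\le C\|r\|$ on $U$ and $\sqrt a/(2C^2)\le\delta$. The hypothesis on $\Phi(k^0)$ gives $\eta\|z(k^0)\|\le\sqrt a/(2C^2)\le\delta$. The theorem therefore applies, and each step multiplies $\Phi$ by at most $(1-a\tau/4)^2\le\gamma$.
\end{proof}

\begin{remark}
The statements in \cite{MLM} leave the choice of $C$ free, as we have done. The conclusion also holds for every prescribed $C$ with $\|Yz\|\le C\|z\|$ on $U$. To see this, replace the second condition in \eqref{eq:region} by $\eta C^2\|z\|\le\sqrt a/2$. Then \eqref{eq:B} gives $\|F_\eta-Az\|\le(\sqrt a/4+\mathcal O(\rho))\|z\|\le\frac12\sqrt a\,\|z\|$. Hence $\|F_\eta\|\le\beta\|z\|$, the first equality in \eqref{eq:step} still holds, and $\tau b\le1$ yields
\[
\|z-\tau A^\top F_\eta\|^2\le\|z\|^2-\tau\|Az\|^2+\tau\|F_\eta-Az\|^2\le\big(1-\tfrac34a\tau\big)\|z\|^2 .
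\]
Thus $\|z(k^+)\|\le(1-\frac38a\tau+\mathcal O(\rho\tau))\|z\|\le(1-a\tau/4)\|z\|$ for small $\rho$, and the induction is unchanged.
\end{remark}

\end{document}
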